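\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assum}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}

\title{Cooldown without a Common Clock: Sharp Last-Iterate Rates for the Projected Decentralized Stochastic Subgradient Method}
\author{Claude}
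\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cooldown stepsizes give the projected decentralized stochastic subgradient (PDSG) method optimal last-iterate rates, provided that all nodes cool down in lockstep. We study what happens when each node reads the schedule from its own clock, with an error of order $\delta$. For every monotone schedule satisfying a doubling condition and every fixed network, we determine the worst-case error of the last local iterate up to constants. Over all schedules that end when the node's countdown does, the best rates after $T$ rounds are $\Theta(1/\sqrt T+\delta/T)$ for convex objectives and $\Theta(1/T+\delta^2/T^2)$ for strongly convex objectives. Both are attained by a quadratic cooldown. The critical error $\delta=\sqrt T$ is exactly the one that arises when nodes miss updates at random and count their own steps. In that setting the dyadic cooldown regains the factor $\log T$ that it was designed to remove, already in dimension one, and so does linear decay. The quadratic cooldown remains order-optimal.
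\end{abstract}

\noindent\textbf{Key words.} decentralized optimization, stochastic subgradient method, last-iterate convergence, cooldown stepsize, uncoordinated stepsizes, local clocks

\smallskip
\noindent\textbf{MSC codes.} 90C15, 90C25, 90C60, 68W15

\section{Introduction}
In decentralized optimization, $n\ge2$ nodes of a connected undirected graph cooperate, through exchanges with their neighbors only, to solve
\begin{equation}\label{problem}
\min_{\m z\in\Omega}\;F(\m z):=\frac1n\sum_{i=1}^nf_i(\m z).
\end{equation}
The convex and possibly nonsmooth function $f_i:\R^p\to\R$ is private to node $i$, and the closed convex set $\Omega$ is known to all. We let $\m z^*$ be a minimizer, which is assumed to exist, and put $F^*=F(\m z^*)$.

In the projected decentralized stochastic subgradient (PDSG) method \cite{NO09,RNV10}, each node averages with its neighbors and then steps along a stochastic subgradient $\m g_i^t$ of $f_i$. Wu, Yin, Dai, and Wang \cite{WYDW} proved that the last iterate at every node attains the optimal rates $\mathcal O(1/\sqrt T)$ and, under strong convexity, $\mathcal O(1/T)$, if the stepsize is cooled down toward the horizon $T$. Their schedules multiply a base stepsize by a coefficient $p_j$ on the $j$th of a sequence of segments, and they extend the dyadic schedule $p_j=2^{-j}$ of Jain et al.~\cite{JNN}.

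These guarantees rely on one piece of global coordination: all nodes must agree on how many rounds remain. A node that received the deadline late will disagree with the others. So will a node that advances its schedule only when it completes a subgradient evaluation, which is the customary rule in asynchronous methods \cite{Borkar,RNV09,Nedic11}. We therefore give node $i$ a private countdown $s_i^t$, which approximates the true number $T+1-t$ of remaining rounds, and consider
\begin{equation}\label{update}
\m x_i^{t+1}=\mathcal P_\Omega\Big[\sum_{j=1}^n\tilde W_{ij}\m x_j^t-\alpha_i^t\m g_i^t\Big],\qquad \alpha_i^t=\eta(s_i^t),\qquad t=1,\dots,T.
\end{equation}
Here $\tilde{\m W}$ is the mixing matrix, $\mathcal P_\Omega$ is the Euclidean projection, and $\eta(s)$ is the stepsize prescribed when $s$ rounds remain. Only iterates are exchanged.

Unequal stepsizes reweight the functions $f_i$, and so they bias the method when the data are heterogeneous. For a stepsize such as $1/\sqrt t$, a clock error $\delta$ causes a relative mismatch of order $\delta/t$, which fades. For a cooldown the mismatch is of order $\delta/s$. It grows toward the horizon, where little time is left to repair its effect. This leads to our question: \emph{how far may the clocks disagree before the last local iterate loses its optimal rate, and which cooldowns tolerate the most disagreement?}

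\paragraph{Contributions}
The answer is that an error of order $\sqrt T$ is affordable and no larger error is. Reaching this limit requires a cooldown that vanishes faster than linearly. We prove three results.

First, we find the exact order of the worst-case error for every monotone doubling schedule (Theorem~\ref{thm:main}). With subgradient bound $G$ and initial distance $R$, it is
\begin{equation}\label{formula}
\min\Big\{GR,\frac{R^2}{T\eta(T)}\Big\}+G^2\sum_{s=1}^T\frac{\eta(s)}s+G^2\sum_{s=1}^T\eta(s)\min\Big\{1,\frac{\delta^2}{s^2}\Big\}.
\end{equation}
The first two terms are familiar from the centralized theory. The third is the price of private clocks. Its coefficient in our upper bound does not depend on the network, and it is attained on one-dimensional problems.

Second, we settle the case of local counters, where $\delta\asymp\sqrt T$. Schedules that are equally good on a common clock now separate; see Table~\ref{tab}. The dyadic cooldown has errors $\Omega(\log T/\sqrt T)$ and $\Omega(\log T/T)$ in the two problem classes (Corollary~\ref{cor:log}). On the dyadic partition with a constant base, the condition $\sum_jp_j<\infty$ of \cite{WYDW} must be replaced by $\sum_j2^jp_j<\infty$, which is necessary and sufficient (Corollary~\ref{cor:shapes}).

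Third, we optimize over all schedules that vanish once the countdown has expired, without any monotonicity or regularity. The minimax rates are $1/\sqrt T+\delta/T$ and $1/T+\delta^2/T^2$, and a quadratic cooldown attains them (Theorem~\ref{thm:minimax}). In the convex case we also treat schedules that never vanish, and the threshold is again $\sqrt T$.

\begin{table}[t]
\centering
\caption{Exact order of the worst-case last-local-iterate error for convex objectives on a fixed network, with peak stepsize $\eta(T)\asymp1/\sqrt T$. The last column is new.}\label{tab}
\smallskip
\small
\begin{tabular}{lcc}
\toprule
Cooldown & Common clock & Local counters\\
\midrule
Dyadic segments, $p_j=(j+1)^{-2}$ & $1/\sqrt T$ & $1/\log^2T$\\
$(s/T)^\kappa$ with $0<\kappa<1$ & $1/\sqrt T$ & $T^{-\kappa/2}$\\
Linear; dyadic segments, $p_j=2^{-j}$ & $1/\sqrt T$ & $\log T/\sqrt T$\\
Quadratic; cosine; dyadic segments, $p_j=\rho^j$ with $\rho<1/2$ & $1/\sqrt T$ & $1/\sqrt T$\\
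\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work}
\textbf{Decentralized last-iterate bounds.}
The closest work is \cite{WYDW}, which also reviews the earlier bounds with a logarithmic loss. The sequel \cite{WYD} allows unbounded subgradients. Both papers use the same stepsize at all nodes. The square-root dependence on the inverse spectral gap in Corollary~\ref{cor:quad} is the one known for averaged iterates \cite{DAW}.

\noindent\textbf{Local clocks and uncoordinated stepsizes.}
Stepsizes indexed by local counters appear in asynchronous stochastic approximation \cite{Borkar}, in gossip and broadcast methods \cite{RNV09,Nedic11,CBSC}, and in asynchronous gradient tracking \cite{TSS}. The reweighting caused by unequal update rates is studied in \cite{AR}, and uncoordinated stepsizes for smooth problems in \cite{NOSU,WN}. As far as we know, these works do not treat cooldowns, and no last-iterate objective bound of optimal order was available for nonsmooth problems with local counters.

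\noindent\textbf{Centralized last-iterate bounds.}
The logarithmic loss of the standard stepsizes \cite{SZ,HLPR} is removed by the dyadic schedule \cite{JNN} and by linear decay \cite{ZG,DCMM}. Our upper bound uses a Moreau envelope as a potential \cite{DD}. Letting its parameter equal twice the remaining stepsize sum is an idea of Grimmer and Shen \cite{GS} and of Condat and Richt\'arik \cite{CR}. We shrink the parameter more slowly, and the resulting slack absorbs the clock bias. Centralized methods with adversarial subgradient errors are studied in \cite{GVP}. In our setting the errors cannot be chosen freely, since they are generated by fixed convex functions and a shifted schedule. The main task in the lower bound is to make such errors accumulate over all time scales.

\paragraph{Organization}
Section~2 defines the clocks and schedules. Section~3 proves the upper bounds. Section~4 proves that \eqref{formula} is sharp and treats local counters. Section~5 gives the minimax rates, and Section~6 concludes.

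\paragraph{Notation}
Throughout, $s$ and $t$ are linked by $s=T+1-t$. We write $\bar{\m x}^t=n^{-1}\sum_i\m x_i^t$, $\m v_i^t=\sum_j\tilde W_{ij}\m x_j^t$, $r_+=\max\{r,0\}$, and $\|Y\|_{L^2}=(\E\|Y\|^2)^{1/2}$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and the letters $c,C$ involve positive constants that depend at most on the parameters $L$ and $k$ of Section~2. In $\asymp_W$, the constants may also depend on $\tilde{\m W}$.

\section{Preliminaries}
The matrix $\tilde{\m W}$ is symmetric, entrywise nonnegative, and doubly stochastic, with
\[
\sigma:=\|\tilde{\m W}-n^{-1}\m 1\m 1^{\sf T}\|_2<1,\qquad \tau:=1/(1-\sigma).
\]
All nodes start from one deterministic point of $\Omega$. The $\sigma$-algebra $\mathcal F_t$ is the history before the oracle calls of round $t$. The iterates $\m x_i^t$ and the countdowns $s_i^t$ are $\mathcal F_t$-measurable. We use the oracle model of \cite{WYDW} throughout.

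\begin{assum}\label{as}
All subgradients of each $f_i$ at points of $\Omega$ have norm at most $G$. Moreover, $\E[\m g_i^t\mid\mathcal F_t]\in\partial f_i(\m x_i^t)$ and $\E[\|\m g_i^t\|^2\mid\mathcal F_t]\le G^2$.
\end{assum}

\begin{definition}[Clock skew]
Let $1\le\delta\le T$. The clocks have \emph{skew} $\delta$ if $\E\exp(|s_i^t-s|/\delta)\le e$ for all $i$ and all $t\le T$.
\end{definition}

This class of clocks grows with $\delta$ and always contains the exact clocks $s_i^t=s$. Two examples will be used.

\emph{Constant offsets.} Here $s_i^t=s+o_i$ with $|o_i|\le\delta$.

\emph{Local counters.} Fix $k>1$. In each round, each node completes a subgradient evaluation with probability $1/k$, independently of everything else, and otherwise it only averages. Put $\zeta_i^t=k$ in the first case and $\zeta_i^t=0$ in the second. With $\tilde{\m g}_i^t$ the sampled subgradient, let
\begin{equation}\label{counter}
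s_i^1=T,\qquad s_i^{t+1}=s_i^t-\zeta_i^t,\qquad \m g_i^t=\zeta_i^t\tilde{\m g}_i^t .
\end{equation}
Thus every node works through the same list of $\lceil T/k\rceil$ stepsizes at its own pace. Assumption~\ref{as} is imposed on $\m g_i^t$. The error $s_i^t-s=\sum_{r<t}(1-\zeta_i^r)$ is a centered random walk. By Hoeffding's lemma, $\E\exp(|s_i^t-s|/(k\sqrt T))\le2e^{1/8}<e$. Hence local counters have skew $k\sqrt T$ once $T\ge k^2$.

\begin{definition}[Schedules]
A \emph{schedule} is a bounded Borel function $\eta:\R\to[0,\infty)$, which may depend on $T$. It is \emph{terminating} if $\eta(s)=0$ for $s\le0$. It is \emph{$L$-regular} if it is terminating, nondecreasing, and constant on $[T,\infty)$, and if $0<\eta(2s)\le L\eta(s)$ for all $s>0$.
\end{definition}

A sequence $\alpha^1,\dots,\alpha^T$ is identified with $\eta(s)=\alpha^{T+1-\lceil s\rceil}$ on $(0,T]$. A schedule specified on $(0,T]$ is always extended by $0$ to the left and by $\eta(T)$ to the right.

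Let $\Err(\eta,\delta)$ be the supremum of $\max_i\E[F(\m x_i^{T+1})]-F^*$ over all dimensions, all problems and oracles satisfying Assumption~\ref{as}, all starting points within distance $R$ of $\m z^*$, and all clocks of skew $\delta$. Define $\Err^{\rm cnt}(\eta)$ in the same way for the local counters \eqref{counter}. Define $\Err_\mu(\eta,\delta)$ like $\Err(\eta,\delta)$, with the restriction on the starting point replaced by $\mu$-strong convexity of $F$ on $\Omega$. The ingredients of \eqref{formula} are
\[
\cI:=\min\Big\{GR,\frac{R^2}{T\eta(T)}\Big\},\qquad \cN:=\sum_{s=1}^T\frac{\eta(s)}s,\qquad \cS_\delta:=\sum_{s=1}^T\eta(s)\min\Big\{1,\frac{\delta^2}{s^2}\Big\}.
\]
The following elementary estimates are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:reg}
Let $\eta$ be $L$-regular, let $\kappa=\log_2L$, and let $1\le d\le S\le T$ be integers.
\begin{itemize}
\item[I.] $\eta(r)\le L(r/s)^\kappa\eta(s)$ for $0<s\le r$.
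\item[II.] $d\eta(d)\lesssim\sum_{r=1}^d\eta(r)$, \ $\eta(d)\lesssim\cN$, \ and \ $d\eta(d)+d^2\eta(T)/T\lesssim\cS_d$.
\item[III.] $\sum_{s=1}^T\eta(s+d)/(s+d)\lesssim\cN$ \ and \ $\sum_{s=1}^Td^2\eta(s+d)/(s+d)^2\lesssim\cS_d$.
\item[IV.] $\cS_\delta\le\delta\cN$, \ $\cN\le\cS_{\sqrt T}$, \ and \ $\cS_\delta\le\cS_{\lambda\delta}\le\lambda^2\cS_\delta$ for $\lambda\ge1$.
\item[V.] $\cS_d\lesssim(T/S)^\kappa\big[d\eta(d)+\sum_{s=1}^Sd^2\eta(s+d)/(s+d)^2\big]$.
\item[VI.] For each $a\ge0$, $\sum_{j\ge1}\sigma^{j-1}(1+j/\tau)^a\le C_a\tau$, where $C_a$ depends only on $a$.
\end{itemize}
\end{lemma}

\section{Last-iterate rates with private clocks}
We first allow arbitrary bounded $\mathcal F_t$-measurable stepsizes $\alpha_i^t\ge0$ in \eqref{update}. They are described by a deterministic envelope $a_t$ and a deterministic mismatch $m_t$:
\begin{equation}\label{env}
\|\alpha_i^t\|_{L^2}\le a_t,\qquad\|\alpha_i^t-a_t\|_{L^2}\le m_t\qquad\text{for all }i,t.
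\end{equation}
Let $D^t(\m u):=n^{-1}\sum_i\|\m x_i^t-\m u\|^2$, so that $D^t(\m u)=\|\bar{\m x}^t-\m u\|^2+D^t(\bar{\m x}^t)$. Put
\[
q_t:=\big(\E D^t(\bar{\m x}^t)\big)^{1/2},\qquad\nu_t:=G^2a_t^2+6Ga_tq_t .
\]
The first lemma adapts the consensus and one-step estimates of \cite{WYDW} to unequal stepsizes.

\begin{lemma}\label{lem:step}
For $t\le T+1$ we have $q_t\le G\sum_{j=1}^{t-1}\sigma^{j-1}a_{t-j}$. For $t\le T$ and every square-integrable $\mathcal F_t$-measurable $\m u\in\Omega$,
\begin{equation}\label{step}
\E D^{t+1}(\m u)\le\E D^t(\m u)-2a_t\E[F(\bar{\m x}^t)-F(\m u)]+2Gm_t\|\bar{\m x}^t-\m u\|_{L^2}+\nu_t .
\end{equation}
\end{lemma}
\begin{proof}
We have $D^t(\bar{\m x}^t)=(2n^2)^{-1}\sum_{i,j}\|\m x_i^t-\m x_j^t\|^2$, so projection does not increase the disagreement. Minkowski's inequality then gives $q_{t+1}\le\sigma q_t+Ga_t$. Since $q_1=0$, the first claim follows.

For the second claim, start from
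\[
\|\m x_i^{t+1}-\m u\|^2\le\|\m v_i^t-\m u\|^2-2\alpha_i^t\langle\m g_i^t,\m v_i^t-\m u\rangle+(\alpha_i^t)^2\|\m g_i^t\|^2 .
\]
After averaging over $i$ and taking expectations, the first term on the right is at most $\E D^t(\m u)$, and the last is at most $G^2a_t^2$. Convexity and the Lipschitz bound give
\begin{align*}
\alpha_i^t\,\E[\langle\m g_i^t,\m v_i^t-\m u\rangle\mid\mathcal F_t]\ge{}&a_t\big(f_i(\bar{\m x}^t)-f_i(\m u)\big)-G|\alpha_i^t-a_t|\,\|\bar{\m x}^t-\m u\|\\
&-G\alpha_i^t\big(\|\m x_i^t-\bar{\m x}^t\|+\|\m v_i^t-\m x_i^t\|\big).
\end{align*}
Now use $n^{-1}\sum_i\|\m v_i^t-\m x_i^t\|^2\le4D^t(\bar{\m x}^t)$, the Cauchy--Schwarz inequality, and \eqref{env}.
\end{proof}

The bias in \eqref{step} is proportional to the distance from the reference point. We keep this distance small by taking a proximal point of $\bar{\m x}^t$ as the reference.

\begin{theorem}\label{thm:general}
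Fix $1\le t_0\le T$ and $B>0$, and let $A_t=B+\sum_{r=t}^Ta_r$. Suppose that $0<\theta_{t_0}\le\dots\le\theta_T$ and that $\sum_{r=t}^Tm_r\le\theta_tA_t$ for $t_0\le t\le T$. Then, for every node $i$,
\begin{align}\label{general}
\E[F(\m x_i^{T+1})]-F^*\le{}&\frac{\E D^{t_0}(\m z^*)}{2A_{t_0}}+\sum_{t=t_0}^T\frac1{A_{t+1}}\Big(G^2m_t\theta_tA_t+\frac{\nu_t}2+\frac{a_tq_t^2}{A_t}\Big)\\
&+G^2B+\sqrt n\,Gq_{T+1}.\notag
\end{align}
If $t_0=1$, the first term may be replaced by $G\|\bar{\m x}^1-\m z^*\|$.
\end{theorem}
\begin{proof}
Let $h_t=2A_t-\sum_{r=t}^Tm_r/\theta_r$. The hypotheses give
\[
A_t\le h_t\le2A_t,\qquad h_t-h_{t+1}=2a_t-m_t/\theta_t,\qquad h_{T+1}=2B.
\]
Let $\m u^t$ minimize $F(\m u)+D^t(\m u)/(2h_t)$ over $\Omega$, and let $V_t$ be the expectation of the minimum. The point $\m u^t$ is $\mathcal F_t$-measurable. The minimized function is $1/h_t$-strongly convex. Comparing its values at $\bar{\m x}^t$ and $\m u^t$ gives
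\begin{equation}\label{prox}
F(\bar{\m x}^t)-F(\m u^t)\ge\|\bar{\m x}^t-\m u^t\|^2/h_t .
\end{equation}
In particular $\xi_t:=\|\bar{\m x}^t-\m u^t\|_{L^2}\le Gh_t$ is finite. We have
\[
V_t=\E F(\m u^t)+\frac{\xi_t^2+q_t^2}{2h_t},\qquad V_{t+1}\le\E F(\m u^t)+\frac{\E D^{t+1}(\m u^t)}{2h_{t+1}} .
\]
Therefore \eqref{step} and \eqref{prox} yield
\begin{align*}
2h_{t+1}(V_{t+1}-V_t)&\le\frac{h_t-h_{t+1}}{h_t}(\xi_t^2+q_t^2)-\frac{2a_t\xi_t^2}{h_t}+2Gm_t\xi_t+\nu_t\\
&\le m_t\Big(2G\xi_t-\frac{\xi_t^2}{\theta_th_t}\Big)+\frac{2a_tq_t^2}{h_t}+\nu_t
\le2G^2m_t\theta_tA_t+\frac{2a_tq_t^2}{A_t}+\nu_t .
\end{align*}
Divide by $2h_{t+1}\ge2A_{t+1}$ and sum over $t$. The choice $\m u=\m z^*$ gives $V_{t_0}\le F^*+\E D^{t_0}(\m z^*)/(2A_{t_0})$, and the choice $\m u=\bar{\m x}^1$ gives $V_1\le F(\bar{\m x}^1)$. At the other end, the Lipschitz bound and $Gx\le x^2/(4B)+G^2B$ give $\E F(\bar{\m x}^{T+1})\le V_{T+1}+G^2B$. Finally, $\E\|\m x_i^{T+1}-\bar{\m x}^{T+1}\|\le\sqrt n\,q_{T+1}$.
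\end{proof}

The next lemma evaluates \eqref{general} in a form that serves both problem classes.

\begin{lemma}\label{lem:core}
Let $\eta$ be $L$-regular, let $d\in[\tau,T]$ be an integer, and let $t_0\le\min\{T,T/2+1\}$. Suppose that
\begin{equation}\label{corehyp}
\eta(s)\le a_t\lesssim\eta(s+d),\qquad\sum_{r=t}^Tm_r\lesssim d\,\eta(s+d),\qquad q_t\lesssim G\tau\,\eta(s+d)
\end{equation}
for $t_0\le t\le T$, and that the last bound also holds at $t=T+1$. Then
\[
\E[F(\m x_i^{T+1})]-F^*\lesssim\frac{\E D^{t_0}(\m z^*)}{T\eta(T)}+G^2\big(\tau\cN+\cS_d+\sqrt n\,\tau\eta(d)\big).
\]
If $t_0=1$, the first term may again be replaced by $G\|\bar{\m x}^1-\m z^*\|$.
\end{lemma}
\begin{proof}
Take $B=d\eta(d)$. By Lemma~\ref{lem:reg}.I--II, $A_t\asymp(s+d)\eta(s+d)$ for $t_0\le t\le T+1$. Hence $A_{t+1}\asymp A_t$ and $A_{t_0}\gtrsim T\eta(T)$, and we may take $\theta_t=Cd/(s+d)$. Summation by parts, \eqref{corehyp}, and Lemma~\ref{lem:reg}.II--III give
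\[
B+\sum_{t=t_0}^Tm_t\theta_t\lesssim d\eta(d)+\sum_{s=1}^T\frac{d^2\eta(s+d)}{(s+d)^2}+\frac{d^2\eta(T)}T\lesssim\cS_d .
\]
Since $s+d\ge\tau$, both $\nu_t$ and $a_tq_t^2/A_t$ are $\lesssim G^2\tau\,\eta(s+d)^2$. Their contribution to \eqref{general} is thus $\lesssim G^2\tau\sum_{s=1}^T\eta(s+d)/(s+d)\lesssim G^2\tau\cN$. The last term of \eqref{general} is $\lesssim\sqrt n\,G^2\tau\eta(d)$.
\end{proof}

\subsection{Convex objectives}
\begin{theorem}\label{thm:upper}
Let $\eta$ be $L$-regular, $T\ge\tau$, and $d=\lceil\max\{\delta,\tau\}\rceil$. Then
\[
\Err(\eta,\delta)\lesssim\cI+G^2\big(\tau\cN+\cS_\delta+\sqrt n\,\tau\eta(d)\big).
\]
\end{theorem}
\begin{proof}
By Markov's inequality, $\mathbb P(|s_i^t-s|>(j-1)d)\le e^{2-j}$. Since $\eta$ is monotone,
\[
\|\alpha_i^t-\eta(s)\|_{L^2}\le\varepsilon_t:=\sum_{j\ge1}e^{1-j/2}\big[\eta(s+jd)-\eta(s-jd)\big].
\]
So \eqref{env} holds with $a_t=\eta(s)+\varepsilon_t$ and $m_t=2\varepsilon_t$. Lemma~\ref{lem:reg}.I and telescoping give
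\[
\eta(s+jd)\le Lj^\kappa\eta(s+d),\qquad\sum_{r=1}^s\big[\eta(r+jd)-\eta(r-jd)\big]\le2jd\,\eta(s+jd).
\]
These imply the first two conditions in \eqref{corehyp}. Next, $a_{t-j}\lesssim\eta(s+j+d)\lesssim(1+j/\tau)^\kappa\eta(s+d)$, so the third condition follows from Lemmas~\ref{lem:step} and~\ref{lem:reg}.VI. Apply Lemma~\ref{lem:core} with $t_0=1$, and note that $\cS_d\le4(\cS_\delta+\tau\cN)$ by Lemma~\ref{lem:reg}.IV.
\end{proof}

The quadratic cooldown $\eta(s)=\alpha(s/T)^2$ is $4$-regular. It has $\cN\le\alpha$ and $\cS_d\le\alpha d^2/T$. Therefore, when $T\ge\sqrt n\,\tau$,
\begin{equation}\label{quad}
\tau\cN+\cS_d+\sqrt n\,\tau\eta(d)\le\alpha(\tau+2d^2/T).
\end{equation}
Substituting this in Theorem~\ref{thm:upper} and using $d^2/T\le4\tau+4\delta^2/T$ proves the following bound.

\begin{corollary}\label{cor:quad}
Let $T\ge\sqrt n\,\tau$ and $\eta(s)=\alpha(s/T)^2$ with $\alpha=R/(G\sqrt{\tau T+\delta^2})$. Then, with an absolute constant,
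\[
\Err(\eta,\delta)\lesssim GR\Big(\sqrt{\frac\tau T}+\frac\delta T\Big).
\]
\end{corollary}

\subsection{Strongly convex objectives}
Here the quadratic cooldown multiplies a base stepsize of order $1/(\mu(t+d))$. Only the aggregate $F$ needs to be strongly convex.

\begin{theorem}\label{thm:sc}
Let $T\ge\sqrt n\,\tau$ and $d=\lceil\max\{\delta,\tau,2\}\rceil$. Then, with an absolute constant, the schedule
\[
\eta(s)=\frac{24}{\mu(T-s+d)}\Big(\frac sT\Big)^2\qquad\text{satisfies}\qquad\Err_\mu(\eta,\delta)\lesssim\frac{G^2}\mu\Big(\frac\tau T+\frac{\delta^2}{T^2}\Big).
\]
\end{theorem}
\begin{proof}
\emph{Mismatch and consensus.} Since $d\le T$, we have $0\le\eta'(r)\le96r/(\mu T(T-r+d)^2)$ on $(0,T)$. Put $Y=1+|s_i^t-s|/d$, so that $\E Y^8\lesssim1$. Every $r\in[0,T]$ between $s$ and $s_i^t$ satisfies $r\le Y(s+d)$ and $T-s+d\le Y(T-r+d)$. Also $|s_i^t-s|\le dY$ and $T-s+d\asymp t+d$. Consequently
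\[
\|\alpha_i^t-\eta(s)\|_{L^2}\le\varepsilon_t:=\frac{Cd(s+d)}{\mu T(t+d)^2}.
\]
Take $a_t=\eta(s)+\varepsilon_t$ and $m_t=2\varepsilon_t$. Because $dT\le(t+d)(s+d)$,
\[
a_t\lesssim\hat a_t:=\frac{(s+d)^2}{\mu T^2(t+d)} .
\]
For $1\le j<t\le T+1$ we have $\hat a_{t-j}\le(1+j/\tau)^3\hat a_t$. Lemmas~\ref{lem:step} and~\ref{lem:reg}.VI then give $q_t\lesssim G\tau\hat a_t$.

\emph{First half.} Let $t\le T/2$ and $l=t+d\ge3$. Then $\mu a_t\ge6/l$, $\hat a_t\lesssim1/(\mu l)$, and $m_t\lesssim d/(\mu l^2)$. Write $\cD_t:=\E D^t(\m z^*)=\xi^2+q_t^2$, where $\xi=\|\bar{\m x}^t-\m z^*\|_{L^2}$. Strong convexity gives $F(\m z)-F^*\ge\frac\mu2\|\m z-\m z^*\|^2$ on $\Omega$. Use this in \eqref{step}, together with $2Gm_t\xi\le3\xi^2/l+lG^2m_t^2/3$ and $\tau\le l$, to get
\[
\cD_{t+1}\le\Big(1-\frac3l\Big)\cD_t+\frac{3q_t^2}l+\frac{lG^2m_t^2}3+\nu_t\le\Big(1-\frac3l\Big)\cD_t+\frac{CG^2}{\mu^2}\Big(\frac\tau{l^2}+\frac{d^2}{l^3}\Big).
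\]
After multiplication by $l(l-1)(l-2)$, this recursion telescopes. Quadratic growth and the Lipschitz bound give $\cD_1\le4G^2/\mu^2$. Hence, at $t_0=\lfloor T/2\rfloor+1$,
\[
\cD_{t_0}\lesssim\frac{G^2}{\mu^2}\cdot\frac{d^3+\tau T^2+d^2T}{T^3}\lesssim\frac{G^2}{\mu^2}\Big(\frac\tau T+\frac{d^2}{T^2}\Big).
\]

\emph{Second half.} For $t\ge t_0$ we have $t+d\asymp T$. The bounds on $a_t$, $m_t$, and $q_t$ therefore give \eqref{corehyp} for the $4$-regular schedule $(\mu T)^{-1}(s/T)^2$. By Lemma~\ref{lem:core} and \eqref{quad}, the error is $\lesssim\mu\cD_{t_0}+G^2(\tau+d^2/T)/(\mu T)$. It remains to use $d^2/T\lesssim\tau+\delta^2/T$.
\end{proof}

\begin{remark}
Only an upper bound on the skew is needed. Tuning for $\delta=\sqrt{\tau T}$ gives the rates $GR\sqrt{\tau/T}$ and $G^2\tau/(\mu T)$ for all smaller skews at once. Tuning for $\delta=k\sqrt T$ gives $\mathcal O(1/\sqrt T)$ and $\mathcal O(1/T)$ under local counters.
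\end{remark}

\section{Matching lower bounds for regular schedules}
The terms $\cI$ and $\cN$ are already present for a single node. We record this in a form that Section~5 also needs. Part II is the construction of Harvey et al.~\cite{HLPR}, written for general stepsizes. For integers $s$, let $H(s):=\sum_{r=1}^s\eta(r)$.

\begin{lemma}\label{lem:central}
Let $\eta$ be any schedule.
\begin{itemize}
\item[I.] $\Err(\eta,\delta)\ge\min\{GR/2,\,R^2/(4H(T))\}$.
\item[II.] If $0\le c_s\le1/s$ and $c_sH(s-1)\le\eta(s)/2$ for $s=1,\dots,T$, then $\Err(\eta,\delta)\ge\frac{G^2}8\sum_{s=1}^Tc_s\eta(s)$.
\end{itemize}
\end{lemma}
\begin{proof}
Use exact clocks and identical objectives, so that all nodes share one iterate. For I, take $f_i(x)=\vartheta x$ on $[0,\infty)$ with $\vartheta=\min\{G,R/(2H(T))\}$, and start at $R$. The last iterate is at least $R/2$.

For II, work in $\Omega=\R^T$ with basis $\m e_1,\dots,\m e_T$, and set $\m e_0=\m 0$. Let $\m h_s=\sum_{r>s}c_r\m e_r-\m e_s$, which has norm below $2$, and
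\[
f_i(\m z)=\tfrac G2\max\{0,\langle\m h_0,\m z\rangle,\dots,\langle\m h_T,\m z\rangle\}.
\]
Start at the minimizer $\m 0$, and let the oracle return $G\m h_s/2$ when $s$ rounds remain. At that moment $z_l=0$ for $l\le s$, and $z_l=\frac G2[\eta(l)-c_l\sum_{s<r<l}\eta(r)]\ge G\eta(l)/4$ for $l>s$. So $\m h_s$ attains the maximum, and the oracle is valid. The final value is $\frac G2\sum_lc_lz_l$.
\end{proof}

We now describe the instances that exploit the clocks. Call the first $\lfloor n/2\rfloor$ nodes \emph{late} and the others \emph{early}. Put $\chi_i=1$ at late nodes and $\chi_i=-\lfloor n/2\rfloor/\lceil n/2\rceil$ at early nodes. For any numbers $w_i$, the quantity $n^{-1}\sum_i\chi_iw_i$ is $\varrho$ times the late mean minus $\varrho$ times the early mean, where $\varrho=\lfloor n/2\rfloor/n\in[1/3,1/2]$.

Constant offsets and local counters are treated together; for the former, set $k=1$ and $\zeta_i^t=1$. Let $b=G/(2k)$, let $\Omega=[0,X]$ or $[0,\infty)$, and take
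\begin{equation}\label{inst}
f_i(x)=\phi(x)-b\chi_ix,\qquad g_i^t=\zeta_i^t\big(\phi'(x_i^t)-b\chi_i\big).
\end{equation}
Here $\phi':\Omega\to[0,b]$ is nondecreasing, $\phi(x)=\int_0^x\phi'$, and $\phi$ is extended affinely outside $\Omega$. Assumption~\ref{as} holds, $F=\phi$, and $F^*=0$. Unless stated otherwise, we start at the minimizer $0$. By convexity, a lower bound on $\E\phi(\bar x^{T+1})$ is also a lower bound for the worst node.

For a terminating schedule, a node whose countdown reads $r$ has the total stepsize $U(r):=k\sum_{j\ge0}\eta(r-jk)$ left to spend. Its realized stepsize is $\beta_i^t:=\zeta_i^t\eta(s_i^t)=U(s_i^t)-U(s_i^{t+1})$. Define
\[
P_t:=\frac1n\sum_i\chi_iU(s_i^t),\qquad y_t:=\bar x^t+bP_t .
\]
Thus $y_t$ is the current position plus the push that the linear terms have yet to deliver. These terms cancel in the increment of $y_t$, and projection at $0$ only moves points to the right. So, along every sample path,
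\begin{equation}\label{y}
y_{t+1}\ge y_t-\frac1n\sum_i\Big[\beta_i^t\phi'(x_i^t)+(v_i^t+b\beta_i^t-X)_+\Big].
\end{equation}
The next proposition builds a function $\phi$ that steepens just slowly enough for this push to keep carrying the iterates uphill.

\begin{proposition}\label{prop:hill}
There is a constant $C_0=C_0(L,k)$ with the following property. Let $\eta$ be $L$-regular, and let $d,S$ be integers with $d\ge C_0\sqrt n\,\tau$ and $2d\le S\le T/2$. Let $\cB$ be the event that, for all $0\le s\le2S$,
\[
s_i^t-s\in[2d,3d]\ \text{ at late nodes},\qquad s_i^t-s\in[-3d,-2d]\ \text{ at early nodes}.
\]
Each bound below holds on $\cB$ for a fixed instance of the form \eqref{inst}, whatever the iterates in $\Omega$ are when $2S$ rounds remain.
\begin{itemize}
\item[I.] $\phi(\bar x^{T+1})\gtrsim G^2d\eta(d)$.
\item[II.] If $\mu\ge0$ and $\mu S\eta(2S)\le1/C_0$, then $\phi$ can be chosen $\mu$-strongly convex on $\Omega=[0,X]$, with $X\le Gd\eta(2S)$, so that
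\begin{equation}\label{hill}
\phi(\bar x^{T+1})\ge cG^2\sum_{s=1}^S\frac{d^2\eta(s+d)}{(s+d)^2}-CG^2d\eta(d).
\end{equation}
\end{itemize}
\end{proposition}
\begin{proof}
Let $\Lambda=24kL^2$ and require $C_0\ge2\Lambda$, so that $k\le d/2$. The function $U$ is nondecreasing, and $U(r+k)-U(r)=k\eta(r+k)$. Hence, for $r\ge0$,
\begin{equation}\label{U}
U(r+d)-U(r)\ge\tfrac d2\eta(r),\qquad U(r)\le(r+k)\eta(r).
\end{equation}

For I, take $\phi(x)=bx/2$ on $[0,\infty)$. During the last $2d$ rounds the early nodes have zero stepsize, while each late node spends at least $U(4d)-U(3d)\ge d\eta(d)/2$. Therefore $\bar x^{T+1}\ge bd\eta(d)/12$.

For II, put
\[
\ell(s):=\frac{bd}{24}\,\eta(s+d),\qquad X:=\ell(S).
\]

\emph{Step 1: estimates on $\cB$.} By \eqref{U}, $P_t\ge\frac13[U(s+2d)-U(s+d)]\ge\frac d6\eta(s+d)$ and $P_{T+1}\le U(3d)$. Also $\beta_i^t\le k\eta(s+3d)\le kL^2\eta(s+d)$. So, during the last $2S$ rounds,
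\begin{equation}\label{est}
bP_t\ge4\ell(s),\qquad b\beta_i^t\le\frac{\Lambda\ell(s)}d\le\frac{\ell(s)}2,\qquad\text{and}\qquad P_{T+1}\lesssim d\eta(d).
\end{equation}
Unroll the consensus recursion along the sample path from the time when $2S$ rounds remain. For $s\le S$, Lemma~\ref{lem:reg}.I and VI give
\begin{align*}
\max_i|x_i^t-\bar x^t|&\le\sqrt n\Big(\sigma^SX+\frac{2\Lambda}d\sum_{j\ge1}\sigma^{j-1}\ell(s+j)\Big)\\
&\lesssim\sqrt n\Big(e^{-S/\tau}(S/\tau)^\kappa+\frac\tau d\Big)\ell(s)\lesssim\frac{\sqrt n\,\tau}d\,\ell(s).
\end{align*}
For $C_0$ large enough, we thus have
\begin{equation}\label{cons}
\max_i|x_i^t-\bar x^t|\le\ell(s)\qquad(s\le S).
\end{equation}

\emph{Step 2: the objective.} For $\lambda\ge0$ let $N(\lambda):=\#\{s\in\{1,\dots,S\}:\ell(s)<2\lambda\}$. On $[0,X]$ define
\[
\psi(x):=\frac{bd}{4\Lambda\,(d+N(X-x))},\qquad\phi'(x):=\psi(x)+\mu x .
\]
The function $\psi$ is nondecreasing, so $\phi$ is $\mu$-strongly convex on $\Omega$. Moreover $\mu X\le bd/(24C_0S)\le bd/(8\Lambda S)\le\psi$, so $\phi'\le2\psi\le b$. Together with \eqref{est}, this shows that for $1\le s\le S$,
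\begin{equation}\label{drag}
x\le X-\ell(s)\quad\Longrightarrow\quad\beta_i^t\phi'(x)\le\frac{\ell(s)}{2N(\ell(s))}.
\end{equation}
We claim that for $1\le s_1\le S$,
\begin{equation}\label{dragsum}
\sum_{s=1}^{s_1}\frac{\ell(s)}{2N(\ell(s))}\le\ell(s_1).
\end{equation}
For $j\ge0$, group the indices $s\le s_1$ with $2^{-j-1}\ell(s_1)<\ell(s)\le2^{-j}\ell(s_1)$. For each member $s$ of a group, $N(\ell(s))$ is at least the size of the group. The $j$th group therefore contributes at most $2^{-j-1}\ell(s_1)$, which proves \eqref{dragsum}.

\emph{Step 3: the iterates climb.} We show that $y_{T+1}\ge X$. Call $s\in\{0,\dots,S\}$ \emph{high} if $y_t\ge X+2\ell(s)$. The index $S$ is high, by \eqref{est} and $\bar x^t\ge0$. Let $s_1$ be the smallest high index. If $s_1=0$, we are done. Otherwise, by \eqref{y} and \eqref{est}, the round with index $s_1$ lowers $y$ by at most $2b\max_i\beta_i^t\le\ell(s_1)$. For $1\le s<s_1$ we have $\bar x^t=y_t-bP_t<X-2\ell(s)$. By \eqref{cons}, all $x_i^t$ and $v_i^t$ are then at most $X-\ell(s)$. The positive part in \eqref{y} vanishes, and \eqref{drag} applies. By \eqref{dragsum}, these rounds together lower $y$ by at most $\ell(s_1)$. Hence $y_{T+1}\ge X$.

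\emph{Step 4: the height reached.} Step 3 gives $\bar x^{T+1}\ge X-bP_{T+1}$, so $\phi(\bar x^{T+1})\ge\phi(X)-CG^2d\eta(d)$. Since $\ell$ is nondecreasing,
\[
\frac1{d+N(\lambda)}\ge\sum_{s=N(\lambda)+1}^S\frac1{(s+d)^2}=\sum_{s=1}^S\frac{\mathbf 1\{\lambda\le\ell(s)/2\}}{(s+d)^2}.
\]
Integrating over $\lambda\in[0,X]$ yields
\[
\phi(X)\ge\int_0^X\psi\ge\frac{bd}{8\Lambda}\sum_{s=1}^S\frac{\ell(s)}{(s+d)^2}=\frac{b^2}{192\Lambda}\sum_{s=1}^S\frac{d^2\eta(s+d)}{(s+d)^2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $T$ be sufficiently large in terms of $\tilde{\m W}$, $L$, and $k$. For every $L$-regular schedule and every $1\le\delta\le T$,
\[
\Err(\eta,\delta)\asymp_W\cI+G^2\cN+G^2\cS_\delta,\qquad\Err^{\rm cnt}(\eta)\asymp_W\cI+G^2\cS_{\sqrt T}.
\]
The first lower bound uses only constant offsets. The second uses only one-dimensional problems.
\end{theorem}
\begin{proof}
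Both upper bounds follow from Theorem~\ref{thm:upper} and Lemma~\ref{lem:reg}.II and IV.

\emph{Constant offsets.} Lemma~\ref{lem:central}, with $c_s=1/(2s)$, gives $\Err(\eta,\delta)\gtrsim\cI+G^2\cN$. If $\delta<32C_0\sqrt n\,\tau$, this suffices because $\cS_\delta\le\delta\cN$. Otherwise take $d=\lfloor\delta/16\rfloor$, $S=\lfloor T/4\rfloor$, $\mu=0$, and offsets $\pm2d$, so that $\cB$ is certain. Add a large enough multiple of the bound in Proposition~\ref{prop:hill}.I to \eqref{hill}. With Lemma~\ref{lem:reg}.IV--V, this gives
\begin{equation}\label{combine}
\Err(\eta,\delta)\gtrsim G^2\Big[d\eta(d)+\sum_{s=1}^S\frac{d^2\eta(s+d)}{(s+d)^2}\Big]\gtrsim G^2\cS_d\gtrsim G^2\cS_\delta .
\end{equation}

\emph{Local counters.} Take $d=\lceil\sqrt T\rceil$ and $S=\lfloor T/4\rfloor$. The clock errors are independent centered random walks with step variance $k-1$. Let $(\mathsf B_u)$ be a standard Brownian motion. Donsker's theorem and the full support of Wiener measure give
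\begin{equation}\label{prob}
\liminf_{T\to\infty}\mathbb P(\cB)\ge\mathbb P\big(2<\sqrt{k-1}\,\mathsf B_u<3\text{ for all }u\in[\tfrac12,1]\big)^n>0 .
\end{equation}
The event $\cB$ does not depend on $\eta$, and $\phi\ge0$ on $\Omega$. The argument for \eqref{combine} therefore gives $\Err^{\rm cnt}(\eta)\gtrsim\mathbb P(\cB)G^2\cS_{\sqrt T}$. For the term $\cI$, take $f_i(x)=\vartheta x$ on $[0,\infty)$ with $\vartheta=k^{-1}\min\{G,R/(2T\eta(T))\}$, and start at $R$. The smallest local iterate drops by at most $k\vartheta\eta(T)$ per round, so it stays at least $R/2$.
\end{proof}

We now apply these results to the dyadic partition of \cite{JNN,WYDW}. It is given by $K=\lceil\log_2T\rceil$, $T_j=T-\lceil T2^{-j}\rceil$ for $0\le j\le K$, and $T_{K+1}=T$. The stepsize is $\alpha^t=p_j\gamma^t$ for $T_j<t\le T_{j+1}$, where $\gamma^t$ is the base stepsize. Segment $j$ has length $\asymp T2^{-j}$, and on it
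\begin{equation}\label{dyadic}
s/(2T)\le2^{-j}\le2s/T .
\end{equation}

\begin{corollary}\label{cor:shapes}
Fix $G$, $R$, $k$, and the network, and let $T\to\infty$.
\begin{itemize}
\item[I.] Use the dyadic partition with $\gamma^t\equiv R/(G\sqrt T)$ and a fixed nonincreasing sequence satisfying $p_0=1$ and $p_j\ge\rho p_{j-1}$ for some $\rho>0$. Then $\Err^{\rm cnt}(\eta)=\mathcal O(1/\sqrt T)$ if and only if $\sum_j2^jp_j<\infty$.
\item[II.] Let $\eta(s)=\alpha(s/T)^\kappa$. In the cases $0<\kappa<1$, $\kappa=1$, and $\kappa>1$, respectively, $\Err^{\rm cnt}(\eta)$ has the exact order
\begin{align*}
&T^{-\kappa/2},&&\log T/\sqrt T,&&1/\sqrt T&&\text{for }\alpha=R/(G\sqrt T),\\
&T^{-(1+\kappa)/4},&&\sqrt{\log T/T},&&1/\sqrt T&&\text{for the best }\alpha .
\end{align*}
The cosine schedule $\alpha\sin^2(\pi s/(2T))$ behaves like the case $\kappa=2$.
\end{itemize}
\end{corollary}
\begin{proof}
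All these schedules are $L$-regular with $L$ independent of $T$; in I this follows from \eqref{dyadic}. In I we have $\cS_{\sqrt T}\asymp\gamma^T\sum_{j\le K}p_j\min\{2^j,T2^{-j}\}$. The sum is bounded in $T$ exactly when $\sum_j2^jp_j<\infty$. In II, $\cS_{\sqrt T}$ has order $\alpha T^{(1-\kappa)/2}$, $\alpha\log T$, and $\alpha$ in the three cases, and $\sin^2(\pi s/(2T))\asymp(s/T)^2$. Apply Theorem~\ref{thm:main}.
\end{proof}

The two diminishing base stepsizes of \cite{WYDW} are large at the start, so their schedules are not regular uniformly in $T$. Proposition~\ref{prop:hill} still covers them, because it involves only the last $2S$ rounds.

\begin{corollary}\label{cor:log}
Use local counters and the dyadic schedule $p_j=2^{-j}$ on any fixed network. For all large $T$, there are one-dimensional problems, on intervals of length bounded in $T$, for which
\[
\max_i\E[F(x_i^{T+1})]-F^*\ge
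\begin{cases}
c_W\,\alpha G^2\log T/\sqrt T&\text{if }\gamma^t=\alpha/\sqrt t,\text{ with $F$ convex},\\
c_W\,G^2\log T/(\mu T)&\text{if }\gamma^t=2/(\mu t),\text{ with $F$ $\mu$-strongly convex}.
\end{cases}
\]
The constant $c_W>0$ depends only on $\tilde{\m W}$ and $k$.
\end{corollary}
\begin{proof}
By \eqref{dyadic}, $\eta(s)\asymp\gamma^T\lceil s\rceil/T$ for $0<s\le T/2$. So the truncation $\eta(\min\{s,T/2\})$ is $L$-regular with an absolute $L$. Take $d=\lceil\sqrt T\rceil$ and $S=\lfloor\epsilon T\rfloor$ with a constant $\epsilon\le1/10$. On $\cB$, the last $2S$ rounds use only the truncated schedule. In the strongly convex case $\mu S\eta(2S)\lesssim\epsilon^2$, which is at most $1/C_0$ for small $\epsilon$. In the convex case take $\mu=0$. Proposition~\ref{prop:hill}.II now applies, with $X\lesssim G\sqrt T\gamma^T$. The sum in \eqref{hill} is $\gtrsim\gamma^T\sum_{s=1}^S(s+d)^{-1}\gtrsim\gamma^T\log T$, whereas $d\eta(d)\lesssim\gamma^T$. Decreasing $S$ enlarges $\cB$, so \eqref{prob} completes the proof.
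\end{proof}

\begin{remark}
The loss in Corollary~\ref{cor:log} comes from the counters alone. With the same missed updates and the true round number as the index, the bounds of \cite{WYDW} apply and contain no logarithm. Waiting for the late nodes to finish does not help. On $\cB$, the average moves by at most $2bU(3d)\lesssim Gd\eta(d)$ after round $T$, which only changes $C$ in \eqref{hill}. The same is true of reading the output one round earlier, as \cite{WYDW} does.
\end{remark}

\section{Order-optimal rates over all schedules}
We finally show that no other schedule improves on the quadratic cooldown. The schedules below may depend on $T$, $\delta$, $G$, $R$, $\mu$, and the network. They may include warm-ups and restarts. The third statement also admits schedules under which nodes keep stepping after their countdown expires, until the run is halted from outside.

\begin{theorem}\label{thm:minimax}
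For $T$ sufficiently large in terms of $\tilde{\m W}$, and for all $1\le\delta\le T$,
\begin{align}
\inf_{\eta\ \rm terminating}\Err(\eta,\delta)&\asymp_WGR\Big(\frac1{\sqrt T}+\frac\delta T\Big),\label{mm1}\\
\inf_{\eta\ \rm terminating}\Err_\mu(\eta,\delta)&\asymp_W\frac{G^2}\mu\Big(\frac1T+\frac{\delta^2}{T^2}\Big),\label{mm2}\\
\inf_{\eta}\Err(\eta,\delta)&\asymp_WGR\min\Big\{\frac1{\sqrt T}+\frac\delta T,\ \sqrt{\frac{\log T}T}\Big\}.\label{mm3}
\end{align}
The constants in the lower bounds are absolute.
\end{theorem}
\begin{proof}
The upper bounds in \eqref{mm1} and \eqref{mm2} are Corollary~\ref{cor:quad} and Theorem~\ref{thm:sc}. For \eqref{mm3}, note that the schedule equal to $\alpha$ on all of $\R$ ignores the clocks. It generates the same iterates as the $1$-regular schedule $\alpha\mathbf 1\{s>0\}$ on exact clocks. Theorem~\ref{thm:upper}, with $\delta=1$ and $\alpha=R/(G\sqrt{T\log T})$, gives the second entry of the minimum.

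The lower bounds of orders $GR/\sqrt T$ and $G^2/(\mu T)$ are classical. By \cite[Theorem~3.13]{Bubeck}, there are $G$-Lipschitz problems on balls centered at $\m 0$ such that every method that starts at $\m 0$ and stays in the span of its past subgradients has, at its first $N$ iterates, error at least $GR/(2+2\sqrt N)$ in the convex case with radius $R$, and at least $G^2/(8\mu N)$ in the $\mu$-strongly convex case. PDSG with identical objectives and exact clocks is such a method.

For the terms involving $\delta$, fix an integer $1\le d\le\delta$. Give the late nodes offset $0$ and the early nodes offset $-d$, and use \eqref{inst} with $b=G/2$. Define the window sums
\[
J(s):=\sum_{r=s-d+1}^s\eta(r),\qquad 0\le s\le T.
\]
During the last $s$ rounds, a late node spends $J(s)-J(0)$ more than an early node.

\smallskip\noindent$\bullet$ \textbf{Convex case.}
Let $A=\sum_{r=1-d}^T\eta(r)$ and $\omega=\max_s|J(s)-J(0)|$, and write $\Err=\Err(\eta,\delta)$. We may assume that $\Err<GR/2$. Lemma~\ref{lem:central}.I then gives $A>0$ and
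\begin{equation}\label{RA}
\Err\ge R^2/(4A).
\end{equation}
Take $\phi(x)=\vartheta x$ on $[0,\infty)$, with $\vartheta=b\omega/(6A)\le b$. Sum the updates over the last $s$ rounds, where $s$ attains $\omega$, and exchange the two offsets if $J(s)<J(0)$. This gives $\bar x^{T+1}\ge b\omega/3-\vartheta A=b\omega/6$, and hence $\Err\ge G^2\omega^2/(144A)$. The geometric mean with \eqref{RA} is $\Err\ge GR\omega/(24A)$. At most $3T/d$ windows cover $\{1-d,\dots,T\}$, so $A\le3T(J(0)+\omega)/d$. Consequently,
\begin{equation}\label{case1}
J(0)\le2\omega\quad\Longrightarrow\quad\Err\ge GRd/(216T).
\end{equation}
A terminating schedule has $J(0)=0$, so $d=\lfloor\delta\rfloor$ proves \eqref{mm1}.

For \eqref{mm3}, take $d=\lfloor\min\{\delta,T^{3/4}\}\rfloor$. If $J(0)\le2\omega$, then \eqref{case1} suffices. Otherwise put $\bar a=J(0)/d>0$. Every window sum then lies in $[\bar ad/2,3\bar ad/2]$, so
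\[
A\le5\bar aT,\qquad\bar as/4\le H(s)\le3\bar as\quad(d\le s\le T).
\]
Lemma~\ref{lem:central}.II therefore applies with $c_s=\min\{\eta(s)/\bar a,1\}/(6s)$ for $s>d$ and $c_s=0$ otherwise. Use $x\min\{x,1\}\ge(x-1/8)/8$ for $x\ge0$, and then sum by parts:
\[
48\sum_{s=1}^Tc_s\eta(s)\ge\sum_{s=d+1}^T\frac{\eta(s)-\bar a/8}s\ge\sum_{s=d+1}^T\Big(\frac{H(s)}{s(s+1)}-\frac{\bar a}{8s}\Big)-\frac{H(d)}{d+1}\ge\bar a\Big(\frac18\ln\frac Td-C\Big).
\]
So $\Err\gtrsim G^2\bar a\log T$ for large $T$. The geometric mean with \eqref{RA} gives $\Err\gtrsim GR\sqrt{\log T/T}$.

\smallskip\noindent$\bullet$ \textbf{Strongly convex case.}
Let $\eta$ be terminating and $d=\lfloor\delta\rfloor$. Take $\phi(x)=\mu x^2/2$ and $X=b/\mu$. Let $s_1$ be the largest $s\in\{0,\dots,T\}$ with $H(s)\le1/(8\mu)$.

Suppose first that $H(s_1)\ge1/(16\mu)$. Here $P_t=\varrho J(s)\ge0$ and $P_{T+1}=0$. We have $\beta_i^t\le\hat\beta_t:=\eta(s)+\eta(s-d)$, and the $\hat\beta_t$ sum to at most $1/(4\mu)$ over the last $s_1$ rounds. If $v\in[0,X]$ and $0\le\beta\le1/\mu$, then $(v+b\beta-X)_+\le\mu\beta v$. So in these rounds \eqref{y} gives
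\[
y_{t+1}\ge y_t-2\mu\hat\beta_t\bar x^t\ge(1-2\mu\hat\beta_t)y_t .
\]
Hence $\bar x^{T+1}=y_{T+1}\ge y_t/2\ge bJ(s)/6$ for every $s\le s_1$. At most $2T/d$ of these windows cover $\{1,\dots,s_1\}$, so one of them has $J(s)\ge d/(32\mu T)$. Therefore $\phi(\bar x^{T+1})\gtrsim G^2d^2/(\mu T^2)$.

Suppose next that $H(s_1)<1/(16\mu)$. Use exact clocks and $f_i=\phi$ instead. Exact gradient steps in the last $s_1$ rounds multiply the common iterate by at least $15/16$. If $s_1=T$, start at $X$. If $s_1<T$, then $\eta(s_1+1)>1/(16\mu)$. In that case start at $0$, and add one common symmetric noise $\pm b$ to the oracles in the round with $s=s_1+1$. With probability $1/2$, the iterate moves to at least $X/16$. In both cases the expected error is $\gtrsim\mu X^2\gtrsim G^2/\mu$. This proves \eqref{mm2}.
\end{proof}

\section{Conclusion}
PDSG does not need a common clock for its last local iterates to be order-optimal. Agreement to within $\mathcal O(\sqrt T)$ rounds is sufficient for a cooldown, and it is also necessary. Local counters provide exactly this accuracy. At this accuracy the shape of the cooldown matters: dyadic and linear decay lose a logarithm, while quadratic decay does not.

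Our results concern synchronous communication over a fixed network, with no exchange of clock readings. The two-sided bounds have constants that depend on the network. In particular, the constant in the lower bound for independent counters decays with $n$, and we have not determined its true dependence on $n$.

\appendix
\section{Proof of Lemma \ref{lem:reg}}\label{app}
For I, apply the doubling condition $\lceil\log_2(r/s)\rceil$ times.

For II, the interval $[d/2,d]$ contains at least $d/2$ integers, and $\eta\ge\eta(d)/L$ on it. Keeping only these terms gives the three bounds involving $\eta(d)$. Keeping only the terms in $[T/2,T]$, whose weights in $\cS_d$ are at least $d^2/T^2$, gives the remaining bound.

For III, the terms with $s\le d$ contribute at most $L\eta(d)$ and $Ld\eta(d)$, respectively, and II applies. For $s>d$, use $\eta(s+d)\le L\eta(s)$.

Part IV follows term by term from $\min\{1,x^2\}\le x$, from $1/s\le\min\{1,T/s^2\}$, and from $\min\{1,\lambda^2x\}\le\lambda^2\min\{1,x\}$.

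For V, the terms of $\cS_d$ with $s\le S+d$ sum to at most the bracket. The other terms sum to at most $d^2\eta(T)/S$. The terms of the bracket with $s\in[S/2,S]$ sum to at least $d^2\eta(S/2)/(8S)$. Now apply I.

For VI, use $\sigma^{j-1}\le e^{1-j/\tau}$, the boundedness of $(1+x)^ae^{-x/2}$ on $x\ge0$, and $\sum_{j\ge1}e^{-j/(2\tau)}\le2\tau$. \qed

\end{document}
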